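# Post-Norm can Square the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Zsámboki et al. (2025) observed that attention dilutes the logits of a minimal transformer on the Set Complement Task, and proposed post-normalization as a remedy. Larger weights also undo dilution, so we ask whether post-norm achieves anything that weights and attention patterns cannot. It does, as soon as the logits of legal tokens may differ slightly. Let $L$ be the context length and $\kappa$ the ratio of the required precision to the tolerated spread. For large vocabularies, the least width is asymptotically $\kappa^2L^2$ without post-norm and $\kappa^2L$ with it. The first lower bound allows unbounded weights and an arbitrary rule for choosing the attention probabilities. The second holds for every architecture that ends in a linear unembedding, so one post-normalized head is optimal. We determine both widths, with sharp constants, for all vocabularies much larger than $L$.

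## 1 Introduction

A model that picks among unused options should exclude the used ones and treat the rest alike, however many have been used so far. Zsámboki et al. (2025) isolated this skill in the Set Complement Task. They showed that a one-layer, one-head transformer with constant attention needs width $v-1$ to solve it exactly on $v$ tokens. Their precision guarantee decays like $1/s$ with the input length $s$, and they gave experimental evidence that post-norm mitigates the decay.

In that exact setting, post-norm is dispensable. Their hardcoded model attains width $v-1$ and any precision by scaling up its value matrix, and normalization cannot lower the width. Language models, however, are much narrower than their vocabularies, so their tokens interfere with one another. We therefore ask: *if a little interference is tolerated, how long a context can a given width support, with and without post-norm?*

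We formalize the question in Section 3 and answer it in Theorem 4.2. For large vocabularies, the width that supports length $L$ without post-norm supports length $L^2$ with it. Temperature scaling, sparse attention and rotary encodings cannot close this gap. No network of any depth improves on the post-normalized head.

In Subsection 4.3 we explain the mechanism: an unnormalized head that is precise at length $L$ must overshoot by a factor of $L$ at length 1. Subsection 4.4 states the limits of the result. The proofs are in the Appendix.

## 2 Related Work

*Attention Dispersion* is usually derived from bounded attention logits (Hahn, 2020; Veličković et al., 2025), and countered by changing the temperature (Chiang & Cholak, 2022; Veličković et al., 2025). Our lower bound uses only that the attention weights form a probability vector. Ran-Milo (2026) uses the same property to prove that a different task requires attention sinks. Reading attention as a Markov chain is an existing idea (Erel et al., 2025). Our chain is assembled from different orderings of one input.

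*Normalization* can restore confident predictions at large lengths (Chiang & Cholak, 2022). Li et al. (2025) show that the variance of attention outputs vanishes with length, and find experimentally that normalizing these outputs helps. Shaffy et al. (2026) show that post-norm lowers the weight magnitudes needed for counting. We leave magnitudes unrestricted and obtain a separation in width.

*Superposition* of $k$ out of $v$ features can be decoded linearly in dimension $O(k\log v)$ on typical inputs (Thomas et al., 2021; Vompa, 2026). On worst-case inputs, the dimension must be nearly quadratic in $k$ (Garg et al., 2026). Our constructions use the same random coding idea. Our quadratic bound has a different cause from that of Garg et al., and holds on typical inputs. Vompa notes that RMSNorm leaves the ratio of signal to interference unchanged. The gain we prove appears only when one model must serve several lengths.

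The *Softmax Bottleneck* (Yang et al., 2018) limits the distributions that a narrow unembedding can express. Zucchet et al. (2026) study the width needed for uniform distributions on small supports. Theorem 4.2(b) is a sharp approximate bound for complements of small sets.

## 3 Preliminaries

### 3.1 The Set Complement Task with Tolerance

An *input* is a sequence $\mathbf t=(t_1,\dots,t_s)$ of distinct tokens from $\mathbb V=\{1,\dots,v\}$, with $1\le s<v$. Its underlying set is $[\mathbf t]$, and the other tokens are *legal*. Vectors are rows and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1_S$ for the indicator of $S$, and $g_T$ for the restriction of $g$ to $T$.

A model outputs logits $f(\mathbf t)\in\mathbb R^v$. Let $\bar f(\mathbf t)$ be the result of subtracting the mean legal logit from every coordinate. Given a *precision* $C>0$ and a *tolerance* $\epsilon>0$, the model *solves* $\mathbf t$ if

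$$
\bar f(\mathbf t)_u\le -C\ \text{ for all }u\in[\mathbf t],
\qquad
\frac1{v-s}\sum_{u\notin[\mathbf t]}\bar f(\mathbf t)_u^2\le\epsilon^2. \tag{1}
$$

It *strongly solves* $\mathbf t$ if moreover $|\bar f(\mathbf t)_u|\le\epsilon$ for every legal $u$. At $\epsilon=0$, both notions become the precision of Zsámboki et al., up to strictness of the inequality. The *error rate at length $s$* is the fraction of inputs of that length that are not solved. We put $\kappa=C/\epsilon$.

A sufficient condition for (1) is

$$
f(\mathbf t)_u< -C-\epsilon\ \text{ for all }u\in[\mathbf t],
\qquad
\sum_{u\notin[\mathbf t]}f(\mathbf t)_u^2<\epsilon^2(v-s). \tag{2}
$$

Indeed, the mean legal logit then has absolute value below $\epsilon$, and centering does not increase the sum of squares.

### 3.2 Three Classes of Models

A *model of width $d$* is any map $f(\mathbf t)=h(\mathbf t)\mathbf U$, where $\mathbf U\in\mathbb R^{d\times v}$ and $h$ is an arbitrary function.

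An *averaging model* has the form

$$
f(\mathbf t)=(\mathbf E_{t_s}+\mathbf a)\mathbf U,
\qquad
\mathbf a=\sum_{i=1}^sp_i(\mathbf t)\,\mathbf E_{t_i}\mathbf W_V\mathbf W_O .
$$

Here $\mathbf E\in\mathbb R^{v\times d}$, $\mathbf W_V\in\mathbb R^{d\times d_v}$, $\mathbf W_O\in\mathbb R^{d_v\times d}$, and $p(\mathbf t)$ is a probability vector that depends arbitrarily on $\mathbf t$. With $\mathbf B=\mathbf E\mathbf U$ and $\mathbf D=\mathbf E\mathbf W_V\mathbf W_O\mathbf U$, this reads

$$
f(\mathbf t)=\mathbf B_{t_s}+\sum_{i=1}^sp_i(\mathbf t)\mathbf D_{t_i}. \tag{3}
$$

The *minimal transformers* of Zsámboki et al. are the case where $p$ is softmax attention with some key dimension $d_k$. Pre-normalization only changes the rows of $\mathbf D$, so our lower bounds cover it as well.

Let $\nu$ denote RMSNorm, the map $z\mapsto z/\|z\|$ times a scalar gain. A *post-normalized* minimal transformer outputs one of

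$$
(\mathbf E_{t_s}+\nu(\mathbf a))\mathbf U,\qquad
\nu(\mathbf E_{t_s}+\mathbf a)\mathbf U,\qquad
\nu(\mathbf E_{t_s}+\nu(\mathbf a))\mathbf U. \tag{4}
$$

Our results hold for each of these placements. Our post-normalized constructions have unit embedding vectors, so they also cover the peri-norm and peri-init-norm options of Zsámboki et al.

## 4 Theoretical Analysis

### 4.1 A Hashing Solution

The gap is already visible in a Bloom filter (Bloom, 1970) with one hash function.

**Example 4.1.** Suppose that $v>2L$ and that $d$ divides $v$. Split $\mathbb V$ into $d$ equal buckets, and embed each token $u$ as the basis vector of its bucket $b(u)$. Let $n\in\mathbb N^d$ count the input tokens in each bucket, and put $\gamma=\epsilon\sqrt{d/2}$. Use constant attention, with the attention branch scaled up until the residual term is negligible. Without and with post-norm, we can obtain

$$
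f(\mathbf t)_u=-\gamma\,\frac{n_{b(u)}}{s}
\qquad\text{and}\qquad
f(\mathbf t)_u=-\gamma\,\frac{n_{b(u)}}{\|n\|}.
$$

Both vectors have squared norm at most $\epsilon^2v/2$. By (2), the first model solves all inputs of length at most $L$ if $d>2(\kappa+1)^2L^2$.

On a random input of length $s\le L$, the number $\|n\|^2-s$ of ordered colliding pairs has mean at most $L^2/d$. Thus $\|n\|^2\le2L$ with probability at least $1-L/d$. The second model therefore has error rate below $1/(4\kappa^2)$ as soon as $d>4(\kappa+1)^2L$.

### 4.2 Optimal Width with and without Post-Norm

We consider sequences of parameters and models along which

$$
L\to\infty,\qquad \kappa\to\infty,\qquad v/L\to\infty. \tag{5}
$$

The models *reach length $L$* if their largest error rate over the lengths $1,\dots,L$ tends to 0. Define

$$
d_{\rm post}(L)=\Big(\frac1v+\frac1{\kappa^2L}\Big)^{-1},\qquad
d_{\rm avg}(L)=v\,\Phi\Big(\frac{\sqrt v}{\kappa L}\Big),\qquad
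\Phi(x)=\begin{cases}1-x/2&0\le x\le1,\\ 1/(1+x^2)&x\ge1.\end{cases}
$$

**Theorem 4.2.** *Assume (5).*

*(a) Averaging models whose error rates at lengths $1$ and $L$ tend to 0 satisfy*
$$d\ge(1-o(1))\,d_{\rm avg}(L)\qquad\text{and}\qquad d_v\ge(\tfrac14-o(1))\,d_{\rm avg}(L).$$

*(b) Arbitrary models whose error rate at length $L$ tends to 0 satisfy $d\ge(1-o(1))\,d_{\rm post}(L)$.*

*(c) If also $\kappa^2/\log L\to\infty$, then both bounds on $d$ are attained. Length $L$ is reached by minimal transformers with $d_k=1$ and width $(1+o(1))\,d_{\rm avg}(L)$. It is reached by post-normalized minimal transformers with constant attention and width $(1+o(1))\,d_{\rm post}(L)$.*

The proof is in Appendix A. When $v\gg\kappa^2L^2$, the two widths are asymptotically $\kappa^2L^2$ and $\kappa^2L$. Whenever $v\ge\kappa^2L^2$, we have the identity behind our title:

$$
d_{\rm avg}(L)=d_{\rm post}(L^2).
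$$

The separation also holds for fixed $C$ and $\epsilon$. There is an absolute constant $K$ such that an averaging model has $d\ge\frac14\min(v,\kappa^2L^2)$ whenever $L,\kappa,v/L\ge K$ and its error rates are at most $1/K$. Otherwise, counterexamples with $K\to\infty$ would contradict (a). Example 4.1 supplies the linear upper bound.

The separation persists if every legal logit must be within tolerance.

**Theorem 4.3.** *Assume (5) and $v\ge\kappa^2L^2$, and count an input as an error unless it is strongly solved.*

*(a) Averaging models that reach length $L$ have width $\Omega\big(\kappa^2L^2\log v/\log(\kappa L)\big)$.*

*(b) Post-normalized minimal transformers reach length $L$ with width $O(\kappa^2L\log v)$.*

The proof is in Appendix B.

### 4.3 No Attention Rule can Replace Post-Norm

The idea behind Theorem 4.2(a) is clearest when $\epsilon=0$ and there are no errors. Fix an input $\mathbf t$ of length $L$, with underlying set $S$. For $t\in S$, let $\mathbf t^{(t)}$ be the cyclic rotation of $\mathbf t$ that ends in $t$. Let $P_{t,u}$ be the attention probability of token $u$ on this rotation. Then $P$ is a stochastic matrix, and by (3),

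$$
f(\mathbf t^{(t)})-f((t))=\sum_{u\in S}P_{t,u}\mathbf D_u-\mathbf D_t. \tag{6}
$$

Averaging over a stationary distribution $\pi$ of $P$ cancels the right side:

$$
\sum_t\pi_tf(\mathbf t^{(t)})=\sum_t\pi_tf((t)).
$$

Put $y_u=-\bar f((u))_u$. Comparing coordinate $u\in S$ with a legal coordinate gives $\pi_uy_u\ge C$. Hence the harmonic mean of the $y_u$ over $S$ is at least $CL$.

The model must thus suppress a lone token $L$ times more strongly than the task requires. In a narrow model, this disturbs the other logits. For large vocabularies, spikes of height $CL$ on a background of size $\epsilon$ need $(CL/\epsilon)^2$ dimensions.

Post-norm avoids this cost. In a sum of $s$ nearly orthogonal codes, interference grows like $\sqrt s$, and so does the norm. Dividing by the norm keeps the interference at the tolerance at every length, while precision falls only like $1/\sqrt s$.

### 4.4 Scope

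The quadratic bound concerns one head without special tokens, as in the theory of Zsámboki et al. An additional sink token with value zero evades it (Remark A.5), though it cannot beat Theorem 4.2(b).

It also matters that we measure tolerance on logits. Letting $\gamma\to\infty$ in the first model of Example 4.1 gives total variation distance at most $L/d$ from the target, by never emitting the legal tokens in occupied buckets. So there is no quadratic bound for total variation alone.

Finally, our results concern what models can express. We make no claim about training.

## 5 Conclusion

On the Set Complement Task with tolerance, post-norm gives a single head a capability that neither larger weights nor a better attention rule can supply. For large vocabularies it squares the attainable context length, and this is the most that a linear unembedding permits.

## Appendix A. Proof of Theorem 4.2

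The function $\Phi$ is decreasing and convex, since both pieces are and both have slope $-1/2$ at 1. Moreover,

$$
\Phi(x)\le\frac1{1+x^2},\qquad \Phi(cx)\ge\frac{\Phi(x)}{c^2}\quad(c\ge1). \tag{7}
$$

The first inequality follows from $(1-\frac x2)(1+x^2)=1-\frac x2(1-x)^2$. The second holds because $x^2\Phi(x)$ increases. Both $d_{\rm avg}$ and $d_{\rm post}$ are at least $\frac12\min(v,\kappa^2L)$, so additive constants in the width are negligible.

We need four lemmas. The first collects standard facts on leverage scores.

**Lemma A.1.** *Let $W\subseteq\mathbb R^v$ be a subspace. For $T\subset\mathbb V$ and $u\notin T$, there are $\ell=\ell(u,T)\in[0,1]$ and $\psi=\psi(u,T)\in\mathbb R^T$ such that:*

1. *$g_u^2\le\ell\,(g_u^2+\|g_T\|^2)$ for all $g\in W$.*
2. *$(1-\ell)g_u=\langle\psi,g_T\rangle$ for all $g\in W$, and $\|\psi\|^2=\ell(1-\ell)$.*
3. *If $(u,T)$ is uniformly random with $|T|=n$, then $\mathbb E\,\ell\le\dim W/(n+1)$.*

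*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{T\cup\{u\}}$ onto the restriction of $W$. Let $(\ell,\psi)$ be its row $u$, with $\ell$ the diagonal entry. This row has squared norm $\ell$, and its inner product with the restriction of $g$ is $g_u$. That gives 2, and by Cauchy–Schwarz it gives 1. For 3, condition on $T\cup\{u\}$ and use $\operatorname{tr}\Pi\le\dim W$. ∎

The argument of Subsection 4.3 does not tolerate errors, because $\pi$ could concentrate on the few unsolved rotations. The next lemma lets us remove them. It combines double sampling (Vapnik & Chervonenkis, 1971) with the idea of sample compression (Littlestone & Warmuth, 1986).

**Lemma A.2.** *For every $\eta\in(0,1)$, there is $\theta\in(0,\eta]$ with the following property. Let $v\ge2L$, fix any $\mathbf D\in\mathbb R^{v\times v}$, and let $S$ be a uniformly random $L$-subset of $\mathbb V$. With probability $1-o(1)$ as $L\to\infty$, uniformly in $v$ and $\mathbf D$, there is no vector $g$ such that:*

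- *$g$ lies in the span of $\mathbf 1$ and at most $\theta L$ rows $\mathbf D_t$ with $t\in S$;*
- *$g$ is negative on at most $\eta(v-L)/4$ tokens outside $S$;*
- *$g$ is negative on more than $\eta L$ tokens of $S$.*

*Proof.* Draw a uniform $L$-subset $S'$ of $\mathbb V\setminus S$, and put $R=S\cup S'$. If such a $g$ exists, choose one as a function of $S$. By Markov's inequality, with probability at least $1/2$ it is negative on at most $\eta L/2$ tokens of $S'$. In that case, $A=\{u\in R:g_u<0\}$ satisfies

$$
|A\cap S|>|A|/2+\eta L/4. \tag{8}
$$

Now condition on $R$, so that $S$ is a uniformly random half of it. Put $k=\lfloor\theta L\rfloor+1$. There are at most $(2eL/k)^k$ choices of $k-1$ rows indexed by $R$. The negativity sets of a function space of dimension at most $k$ have VC dimension at most $k$ (Dudley, 1978). Hence each choice yields at most $(2eL/k)^k$ sets $A$ (Sauer, 1972).

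A fixed $A$ satisfies (8) with probability at most $e^{-\eta^2L/8}$, by Hoeffding's (1963) inequality for sampling without replacement. So $g$ exists with probability at most $2(2eL/k)^{2k}e^{-\eta^2L/8}$. This tends to 0 if $2\theta\log(2e/\theta)<\eta^2/8$. ∎

**Lemma A.3.** *Assume the hypotheses of Theorem 4.2(a), and fix $\eta\in(0,1/4)$. Let $\mathbf t$ be a uniformly random input of length $L$, and let $S=[\mathbf t]$. For $t\in S$, put $F^t=\bar f(\mathbf t^{(t)})-\bar f((t))$.*

*With probability $1-o(1)$, there is a set $G\subseteq S$ of size at least $(1-4\eta)L$ with the following properties. For $u\in G$, the inputs $(u)$ and $\mathbf t^{(u)}$ are solved and $F^u_u>0$. Moreover,*

$$
\sum_{u\in G}\frac1{F^u_u}\le\frac1{(1-3\eta)C}.
$$

*Proof.* Let $N$ consist of those $t\in S$ for which $(t)$ or $\mathbf t^{(t)}$ is unsolved, or for which

$$
\sum_{u\in S\setminus\{t\}}|\bar f((t))_u|>\eta^2CL. \tag{9}
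$$

For each position $i$, the inputs $(t_i)$ and $\mathbf t^{(t_i)}$ are uniformly distributed. Given $t_i=t$ with $(t)$ solved, the left side of (9) has mean at most $\epsilon L$, so (9) has probability at most $1/(\eta^2\kappa)$. Hence $\mathbb E|N|=o(L)$. With probability $1-o(1)$, we have $|N|+1\le\theta L$ and the conclusion of Lemma A.2 holds. Assume both.

Pick $r\in S\setminus N$. Define a Markov chain on $S\setminus N$ by following the matrix $P$ of (6), but redirecting to $r$ every transition into $N$. Let $\pi$ be a stationary distribution, extended by zero on $N$. Then $(\pi P)_u=\pi_u$ for all $u\in S\setminus(N\cup\{r\})$. By (6), the vector

$$
g=\sum_t\pi_tF^t
$$

lies in the span of $\mathbf 1$ and the rows $\mathbf D_u$ with $u\in N\cup\{r\}$.

Let $T=\mathbb V\setminus S$. For $t\notin N$ we have $\|F^t_T\|\le2\epsilon\sqrt v$, so $\|g_T\|\le2\epsilon\sqrt v$. Thus $g+\eta C\mathbf 1$ is negative on at most $4v/(\eta\kappa)^2=o(v)$ tokens of $T$. By Lemma A.2, all but at most $\eta L$ tokens $u\in S$ satisfy $g_u\ge-\eta C$.

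Put $z_u=\sum_{t\ne u}\pi_t|\bar f((t))_u|$. Since (9) fails outside $N$, we have $\sum_{u\in S}z_u\le\eta^2CL$. So $z_u\le\eta C$ for all but at most $\eta L$ tokens of $S$. Also $\pi_u\le\eta$ for all but at most $1/\eta\le\eta L$ tokens.

Let $G$ be $S\setminus N$ with these three exceptional sets removed. For $u\in G$,

$$
-\eta C\le g_u\le\pi_uF^u_u-(1-\pi_u)C+z_u .
$$

Therefore $\pi_uF^u_u\ge(1-3\eta)C$, and the claim follows from $\sum_u\pi_u=1$. ∎

The last lemma provides the embeddings for part (c).

**Lemma A.4.** *Let $\min(k,n-k)\ge L\to\infty$, and put $\rho=\sqrt{n/k-1}$. There is an orthogonal projection $\Pi$ of $\mathbb R^n$ of rank $k$ with the following property. Uniformly in $1\le s\le L$, all but an $o(1)$ fraction of the $s$-subsets $S$ satisfy*

$$
\tfrac nk\mathbf 1_S\Pi=\lambda\mathbf 1_S+w,\qquad w\perp\mathbf 1_S,\qquad \lambda=1+o(1),\qquad \|w\|\le(1+o(1))\rho\sqrt s,
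$$

$$
\max_{u\in S}|w_u|\le3\|w\|\sqrt{\tfrac{\log L}n},\qquad \max_u|w_u|\le3\|w\|\sqrt{\tfrac{\log n}n}.
$$

*Proof.* Fix $S$, let $\Pi$ be uniformly random, and put $\beta=\|\mathbf 1_S\Pi\|^2/s$. Then

$$
\mathbf 1_S\Pi=\beta\mathbf 1_S+\sqrt{s\beta(1-\beta)}\,\xi,
$$

where $\xi$ is uniform on the unit sphere of $\mathbf 1_S^\perp$, by rotation invariance.

For $\zeta\in(0,1)$, we have $\Pr(|\beta n/k-1|>\zeta)\le2e^{-c\zeta^2k}$ with an absolute constant $c>0$ (Dasgupta & Gupta, 2003, Lemma 2.2). The same holds with $1-\beta$ and $n-k$ in place of $\beta$ and $k$. Take $\zeta=L^{-1/4}$. Furthermore, $\Pr(|\xi_u|>a)\le2e^{-(n-1)a^2/2}$ (Ball, 1997, Lemma 2.2).

By a union bound, $S$ fails with probability $O(L^{-3})$. The sum over $s$ of the failing fractions thus has mean $O(L^{-2})$, and some $\Pi$ does at least as well as the mean. ∎

*Proof of Theorem 4.2.* **(a)** Use the notation of Lemma A.3, and put $T=\mathbb V\setminus S$ and $x=\sqrt v/(\kappa L)$. Let $W$ be spanned by $\mathbf 1$ and the rows of $\mathbf U$.

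For $u\in G$, the vector $g=\bar f((u))\in W$ satisfies $-g_u\ge F^u_u$ and $\|g_T\|\le\epsilon\sqrt v$. By Lemma A.1 and (7),

$$
\ell(u,T)\ge\frac1{1+x_u^2}\ge\Phi(x_u),\qquad\text{where } x_u=\frac{\epsilon\sqrt v}{F^u_u}.
$$

By Lemma A.3, the mean of $x_u$ over $G$ is at most $x/(1-4\eta)^2$. So Jensen's inequality and (7) give, with probability $1-o(1)$,

$$
\frac1L\sum_{u\in S}\ell(u,T)\ge(1-4\eta)\,\Phi\Big(\frac x{(1-4\eta)^2}\Big)\ge(1-4\eta)^5\,\Phi(x).
$$

The left side has mean at most $(d+1)/(v-L+1)$. As $\eta$ is arbitrary, the bound on $d$ follows.

For $d_v$, let $W$ be spanned by $\mathbf 1$ and the rows of $\mathbf D$. Use $g=F^u$, which lies in $W$ by (6). Now $\|g_T\|\le2\epsilon\sqrt v$, so the same argument yields $\Phi(2x)\ge\Phi(x)/4$ in place of $\Phi(x)$.

**(b)** Let $W$ be spanned by $\mathbf 1$ and the rows of $\mathbf U$, and let $\delta$ be the error rate at length $L$. Put $m=\lceil\sqrt{Lv}\rceil$ and $q=L/m$, so that $m=o(v)$ and $q=o(1)$.

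Draw a uniform $m$-subset $R$ of $\mathbb V$, and then a uniform input $\mathbf t$ of length $L$ from $R$. Put $S=[\mathbf t]$ and $T=\mathbb V\setminus R$. For $u\in R$, write $\ell_u=\ell(u,T)$, $\psi_u=\psi(u,T)$ and $c_u=(\mathbf 1_S)_u-q$. By Lemma A.1,

$$
\alpha:=\mathbb E\,\frac1m\sum_{u\in R}\ell_u\le\frac{d+1}{v-m+1}. \tag{10}
$$

Let $g=\bar f(\mathbf t)$ if $\mathbf t$ is solved, and $g=0$ otherwise. Again by Lemma A.1,

$$
(1-q)\sum_{u\in S}(1-\ell_u)(-g_u)+q\sum_{u\in R\setminus S}(1-\ell_u)g_u=-\Big\langle\sum_{u\in R}c_u\psi_u,\ g_T\Big\rangle. \tag{11}
$$

The first term on the left has mean at least $(1-q)CL(1-\alpha-\delta)$. Given $\mathbf t$, the set $R\setminus S$ is a uniform subset of the legal tokens. So the second term has mean at least $-qm\epsilon=-\epsilon L$.

Given $R$, the vector $(c_u)$ has mean zero and covariance matrix $q\frac{m-L}{m-1}(I-\frac1m\mathbf 1^\top\mathbf 1)\preceq qI$. By concavity of $\ell(1-\ell)$,

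$$
\mathbb E\Big\|\sum_{u\in R}c_u\psi_u\Big\|^2\le q\,\mathbb E\sum_{u\in R}\ell_u(1-\ell_u)\le L\alpha(1-\alpha).
$$

We also have $\|g_T\|\le\epsilon\sqrt v$. Taking means in (11) and dividing by $CL$ gives

$$
1-\alpha-o(1)\le\sqrt{\frac{v\,\alpha(1-\alpha)}{\kappa^2L}}.
$$

Fix $\eta>0$. If $\alpha\ge1-\eta$, then $v\alpha\ge(1-\eta)d_{\rm post}$. Otherwise, the last inequality gives $(1-o(1))(1-\alpha)\le v\alpha/(\kappa^2L)$, so $v\alpha\ge(1-o(1))d_{\rm post}$. Together with (10), this proves (b).

**(c)** Fix $\eta\in(0,1/2)$, and put $C'=(1+\eta)C$ and $\kappa'=(1+\eta)^2\kappa$. Let $d'$ be the relevant one of $d_{\rm post}$ and $d_{\rm avg}$, computed with $\kappa'$ in place of $\kappa$. This increases it by a factor of at most $(1+\eta)^4$. It suffices to reach length $L$ with width at most $d'/(1-\eta)+2$, and then to let $\eta\to0$ slowly.

If $d'>(1-\eta)v$, use Example 4.1 with $d=v$ and $\gamma=2(C+\epsilon)L$. The legal logits vanish, so (2) holds.

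Assume from now on that $d'\le(1-\eta)v$. Condition (2) eventually holds on an input with underlying set $S$ if $f(\mathbf t)=-y-z$, where $y$ is supported on $S$ and

$$
\min_{u\in S}y_u\ge(1-o(1))C',\qquad \|z\|\le(1+o(1))\frac{\epsilon\sqrt v}{1+\eta},\qquad \max_{u\in S}|z_u|=o(C). \tag{12}
$$

Since (2) is strict and there are finitely many inputs, it is enough to realize such logits as a limit of models. Below, $\Pi$ comes from Lemma A.4. We write $\Pi=\mathbf E_0\mathbf E_0^\top$, where $\mathbf E_0\in\mathbb R^{n\times k}$ has orthonormal columns.

*With post-norm.* Take $n=v$ and $k=\lceil d'\rceil$, so that $\rho^2\le v/(\kappa'^2L)$. Obtain $\mathbf E$ from $\mathbf E_0$ by adding one column that makes all rows unit vectors. Use constant attention and

$$
\mathbf W_V\mathbf W_O=\Lambda\operatorname{diag}(I_k,0),\qquad \mathbf U=-C'\sqrt{Lv/k}\,(\mathbf E_0\mid0)^\top .
$$

In (4), give gain $\Lambda$ to a norm on $\mathbf a$, and gain 1 to a norm on the residual stream. In the first placement, also divide $\mathbf U$ by $\Lambda$.

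For the sets covered by Lemma A.4, we have $\|\mathbf 1_S\Pi\|^2=\lambda sk/v$. As $\Lambda\to\infty$, all three outputs tend to

$$
-C'\sqrt{\frac{Lv}k}\,\frac{\mathbf 1_S\Pi}{\|\mathbf 1_S\Pi\|}=-C'\sqrt{\frac L{\lambda s}}\,(\lambda\mathbf 1_S+w). \tag{13}
$$

Let $-y$ and $-z$ be the two terms on the right. Then $y_u\ge\sqrt\lambda\,C'$ on $S$, and

$$
\|z\|\le(1+o(1))C'\rho\sqrt L\le(1+o(1))\frac{\epsilon\sqrt v}{1+\eta}.
$$

Finally, $\max_{u\in S}|z_u|=O(\epsilon\sqrt{\log L})=o(C)$. So (12) holds.

*Without post-norm.* Put $x'=\sqrt v/(\kappa'L)$. Our assumption on $d'$ gives $x'\ge2\eta$.

- If $x'\ge1$, take $k=\lceil d'\rceil$, $n=v$ and $L'=L$.
- If $x'<1$, take $k=\lfloor x'v/2\rfloor$, $n=2k$ and $L'=x'L+L^{2/3}$.

In both cases,

$$
n\ge\eta v,\qquad k+v-n\le d'+1,\qquad \rho L'\le(1+o(1))\sqrt v/\kappa' .
$$

Call the first $n$ tokens *shared* and the others *private*. Let $\mathbf E$ be $\operatorname{diag}(\mathbf E_0,I_{v-n})$ with a column of ones added. Let $\mathbf U$ be $-\sigma\operatorname{diag}(\mathbf E_0^\top,I_{v-n})$ with a zero row added. Put

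$$
\mathbf W_V\mathbf W_O=\frac{C'}\sigma\operatorname{diag}\Big(\frac{nL'}kI_k,\ L^3I_{v-n},\ 0\Big).
$$

As $\sigma\to0$, we get $\mathbf B\to0$, while $\mathbf D=-C'\operatorname{diag}(\frac{nL'}k\Pi,\,L^3I)$. Let the query be the constant coordinate, and let the key be $-2\log L$ times the sum of the private coordinates. Then shared and private tokens have unnormalized attention weights 1 and $L^{-2}$.

Let $J$ be the set of shared tokens in a random input of length $s\le L$, and put $j=|J|$. Given $j$, the set $J$ is uniform. We have $j\le L'$ with probability $1-o(1)$, by Chebyshev's inequality in the second case.

The attention normalizer is $Z=j+(s-j)L^{-2}\le L$. So a private token has logit $-C'L/Z\le-C'$ if it is in the input, and 0 otherwise. If $j=0$, all shared logits vanish. If $j\ge1$, then $Z=(1+o(1))j$, and the shared logits are

$$
-\frac{C'L'}Z(\lambda\mathbf 1_J+w).
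$$

The first term is at most $-(1-o(1))C'$ on $J$. The second has norm at most $(1+o(1))C'\rho L'\le(1+o(1))\epsilon\sqrt v/(1+\eta)$. Its coordinates on $J$ are $O(\epsilon\sqrt{\eta^{-1}\log L})=o(C)$. So (12) holds again. ∎

**Remark A.5.** Suppose that every input begins with an extra token of value zero and very large attention weight. In the limit, and after scaling the values, an unnormalized head can then output $-C'(\lambda\mathbf 1_S+w)$ in place of (13). This also satisfies (12), so the absence of such a token is needed in Theorem 4.2(a).

## Appendix B. Proof of Theorem 4.3

**(a)** Like Garg et al. (2026), we use Theorem 9.3 of Alon (2003). It states that an $n\times n$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\mu$, where $n^{-1/2}<\mu<1/2$, has rank $\Omega\big(\log n/(\mu^2\log(1/\mu))\big)$.

Apply Lemma A.3 with $\eta=1/20$. Then $|G|\ge0.8L$, and at most $0.3L$ tokens of $G$ have $F^u_u<CL/4$. So with probability $1-o(1)$, at least half of the tokens of $S$ satisfy $y_u:=-\bar f((u))_u\ge CL/4$. As $y_u$ depends only on $u$, this holds for at least a $1/2-o(1)$ fraction of $\mathbb V$. For at least $v/3$ of these tokens, the input $(u)$ is also strongly solved.

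On these tokens, consider the matrix with entries $-\bar f((t))_u/y_t$. It has unit diagonal and rank at most $d+1$. Its off-diagonal entries have absolute value at most $\mu=4/(\kappa L)$. Since $v\ge\kappa^2L^2$, Alon's theorem applies and gives the claim.

**(b)** Run the post-normalized construction of Theorem 4.2(c) with $\eta=1/4$ and tolerance $\epsilon_1=\epsilon/(7\sqrt{\log v})$. The extra hypothesis $(C/\epsilon_1)^2/\log L\to\infty$ holds, and the width is $O(\kappa^2L\log v)$.

The limiting legal logits are either zero or coordinates of $-z$, where $\|z\|\le\epsilon_1\sqrt v$. By the last bound of Lemma A.4, they have absolute value at most $3\epsilon/7$. After centering, they have absolute value at most $6\epsilon/7<\epsilon$. ∎
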